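# CONICAL OPEN MAPPING THEOREMS WITH HÖLDER RIGHT INVERSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a continuous linear operator between real Hilbert spaces that is open relative to a closed convex cone $K$. Bauschke and Borwein proved that $T(K)$ is then closed. We show that $T$ also has a right inverse from $T(K)$ into $K$ that is Hölder continuous near every point at which $T(K)$ has a local *meet property*. The condition is exact: if a closed convex cone lacks it at a point, then some relatively open operator onto that cone has no Hölder right inverse near the point. When $T(K)$ is the positive cone of $L^2$ or $H^1$, every Hölder exponent below $1$ can be achieved on bounded sets; for $L^2$, the exponent $1$ can fail. In Banach spaces, we remove reflexivity from the conical open mapping theorem of Bauschke and Borwein and weaken injectivity to boundedness of the fibres. We also determine the closed image cones for which relative openness always yields a continuous right inverse.

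**AMS subject classifications.** Primary 46A30; Secondary 49J53, 52A07, 54C65, 90C25.

**Key words.** Bartle–Graves theorem, bounded linear regularity, convex cone, Hölder selection, open mapping theorem, property (G), right inverse, strong CHIP.

## 1. Introduction.

Except in Section 5, our standing assumption is that

$$X,Y \text{ are real Hilbert spaces, } T:X\to Y \text{ is continuous and linear,}$$

$$\text{and } K\subseteq X \text{ is a closed convex cone.}$$

Bauschke and Borwein [4] call $T$ *open relative to* $K$ if

$$\delta B_Y\cap T(K)\subseteq T(B_X\cap K) \tag{1.1}$$

for some $\delta>0$, where $B_X,B_Y$ are the closed unit balls. They showed that (1.1) forces $T(K)$ to be closed [4, Theorem 2.1] and that the converse is false [4, Example 2.1]. They obtained the converse when $T|_K$ is one-to-one, allowing Banach spaces with $X$ reflexive [4, Theorem 4.2].

A *right inverse* on a set $U\subseteq T(K)$ will mean a map $s:U\to K$ with $Ts(y)=y$ for all $y\in U$. Condition (1.1) says that there is a right inverse on $T(K)$ with $\|s(y)\|\le\|y\|/\delta$. We ask how much continuity of $s$ it provides.

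When $T(K)=Y$, a continuous right inverse exists, even in Banach spaces. This is due to Bartle and Graves [3] for $K=X$ and to de Jeu and Messerschmidt [6] for general $K$. Dontchev [7] obtained continuous calm local right inverses under metric regularity. Messerschmidt [12] obtained selections that are pointwise Lipschitz on a dense set, under a lower Lipschitz assumption.

These results work with lower semicontinuous set-valued maps, the setting of Michael's theorem [13]. Condition (1.1) does not make $y\mapsto K\cap T^{-1}y$ lower semicontinuous (Remark 2.1), and $T(K)$ may have no relative interior. For the related problem of the automatic continuity of lower semicontinuous convex functions, Ernst [8] showed that the domain must be locally polyhedral. Our problem has a different answer, which includes infinite-dimensional lattice cones.

To a convex cone $L$ we attach a set $M(L)\subseteq L$. Roughly, it consists of the points near which any two close vectors of $L$ have a comparably close common lower bound in $L$ (Definition 2.1). We prove the following.

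- **R1** If $T$ is open relative to $K$, then it has a positively homogeneous right inverse on $T(K)$ that is bounded on bounded sets and Hölder near every point of $M(T(K))$ (Theorem 3.2).
- **R2** For every closed convex cone $L\subseteq Y$, the set $M(L)$ is the largest set for which **R1** holds for all $X,T,K$ with $T(K)=L$ (Theorem 3.3).
- **R3** If $T$ is open relative to $K$ and $T(K)$ is the positive cone of $L^2$ or $H^1$, then every exponent $\alpha<1$ can be achieved on all bounded sets (Corollary 3.1). For $L^2$, there need be no Lipschitz right inverse on any nonempty relatively open set (Example 3.1).
- **R4** If $T(K)$ is merely closed, then some right inverse is Hölder near every point of a dense open subset of $M(T(K))$ (Theorem 4.1).
- **R5** In arbitrary Banach spaces, $T$ is open relative to $K$ whenever $T(K)$ is closed and the fibres of $T|_K$ are bounded (Theorem 5.1). We also characterize the closed image cones for which relative openness always gives a continuous right inverse (Theorem 5.2).

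Thus **R1** draws a stronger conclusion from the hypothesis of [4, Theorem 2.1], while **R5** contains [4, Corollary 4.1 and Theorem 4.2].

As for notation, $d(\cdot,S)$ is the distance to $S$, $S^\ominus$ is the negative polar cone, $P_C$ is the projection onto a nonempty closed convex set $C$, and $t^+=\max\{t,0\}$. Cones contain $0$ but need not be pointed. Neighbourhoods in a cone refer to the relative norm topology. A map is *Hölder near* a point if it is $\alpha$-Hölder on a neighbourhood of that point, for some $\alpha>0$ that may depend on the point.

## 2. Basic properties.

**The meet property.** Let $L$ be a convex cone. A *lower bound* of $z\in L$ is a vector $w$ such that both $w$ and $z-w$ belong to $L$. In particular, $0$ is a lower bound of every $z\in L$.

DEFINITION 2.1. Let $L\subseteq Y$ be a convex cone, $U\subseteq L$, and $\gamma\ge1$. We say that $L$ *has $\gamma$-meets on* $U$ if, for all $y,z_1,z_2\in U$, the vectors $z_1,z_2$ have a common lower bound $w$ with

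$$\|w-y\|\le\gamma\max\{\|z_1-y\|,\|z_2-y\|\}.$$

If this holds with $U=L$ for some $\gamma$, then $L$ has the *meet property*. We write $M(L)$ for the set of points of $L$ that have a neighbourhood on which $L$ has $\gamma$-meets for some $\gamma$.

**Proposition 2.1.** *Let $L$ be a closed convex cone in $Y$.*

(i) *The set $M(L)$ is open in $L$ and invariant under positive scalars. The meet property is equivalent to $0\in M(L)$, and also to $M(L)=L$.*

(ii) *The set $M(L)$ contains the interior of $L$ relative to its closed span.*

(iii) *If $Y$ is a vector lattice with positive cone $L$, and $\|\,|y|\,\|\le c\|y\|$ for all $y$, then $L$ has $\sqrt{1+c^2}$-meets on $L$.*

(iv) *If $\dim Y<\infty$, then $L$ has the meet property if and only if it is polyhedral.*

*Proof.* (i): Openness is built into the definition. The other assertions follow by scaling.

(ii): Let $W$ be the closed span of $L$ and suppose $y_0+\rho B_W\subseteq L$. For $y,z_1,z_2\in L$ sufficiently close to $y_0$, put $r:=\max_i\|z_i-y\|$ and $w:=y-(r/\rho)y_0$. Then $w\in y_0+\rho B_W\subseteq L$ and $z_i-w\in(r/\rho)(y_0+\rho B_W)\subseteq L$. Moreover, $\|w-y\|=r\|y_0\|/\rho$.

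(iii): Take $w:=z_1\wedge z_2$, and put $f:=z_1-y$ and $g:=z_2-y$. Then $2(w-y)=f+g-|f-g|$. The Cauchy–Schwarz inequality and the parallelogram law give

$$2\|w-y\|\le\|f+g\|+c\|f-g\|\le\sqrt{1+c^2}\,\sqrt{2\|f\|^2+2\|g\|^2}.$$

(iv): Let $L=\{y:Ay\ge0\}$. The common lower bounds of $z_1,z_2$ are the solutions of the feasible system $Aw\ge0$, $Aw\le Az_1$, $Aw\le Az_2$. A vector $y\in L$ violates each of these inequalities by at most $\|A\|\max_i\|z_i-y\|$. By Hoffman's error bound [9], its distance to the solution set is at most this number times a constant depending only on $A$.

Conversely, let $L$ have $\gamma$-meets on $L$. Write $L=Z+L_0$, where $Z:=L\cap(-L)$ and $L_0:=L\cap Z^\perp$. Let $y\ne z$ be unit vectors on extreme rays of $L_0$. If $w$ is a common lower bound, then $P_{Z^\perp}w$ lies on both rays and so vanishes. Hence $\|w-y\|\ge1$, and consequently $\|y-z\|\ge1/\gamma$. By compactness, the pointed cone $L_0$ has finitely many extreme rays. Therefore $L$ is polyhedral. $\square$

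Item (iii) applies with $c=1$ to the cones of nonnegative functions in $L^2(\mu)$ and in the Sobolev space $H^1(\Omega)$.

On the other hand, $M(L)$ can be empty. Consider the positive semidefinite Hilbert–Schmidt operators on $\ell^2$. Those of finite rank are dense, and each of them has arbitrarily small perturbations of finite rank whose range meets its own only in $0$. The only common lower bound of such a pair is $0$.

REMARK 2.1. Let $K:=\{(y,t)\in\ell^2\times\mathbf R:0\le t\le ny_n\text{ for all }n\}$ and $T(y,t):=y$. Then (1.1) holds with $\delta=1$, and $T(K)=\ell^2_+$ has the meet property. The admissible values of $t$ fill $[0,1]$ when $y=(1/n)$, but reduce to $0$ when $y$ is finitely supported. So $y\mapsto K\cap T^{-1}y$ is not lower semicontinuous.

For a closed convex cone $L$ and $y,z\in L$, set

$$m(y,z):=\min\{\|y-w\|:w\text{ is a common lower bound of }y\text{ and }z\}.$$

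The minimum exists because the common lower bounds form a nonempty closed convex set. The next lemma shows that, outside $M(L)$, the function $m$ has no modulus of smallness at all.

**Lemma 2.1.** *Let $L\subseteq Y$ be a closed convex cone and $y_0\in L\setminus M(L)$. For all $\rho,\eta>0$, there are $y,z\in L\cap(y_0+\rho B_Y)$ with $\|y-z\|\le\eta$ and $m(y,z)\ge\rho/2$.*

*Proof.* Suppose this fails for some $\rho,\eta$. We may assume $\eta\le\rho/3$. Put $c:=\rho/(2\eta)$ and $U:=L\cap(y_0+\frac\eta2B_Y)$.

**Claim:** $m(y,z)\le c\|y-z\|$ for all $y,z\in U$.

Let $w$ attain $a:=m(y,z)$, so that $a<\rho/2$. Suppose $a>c\|y-z\|$. With $\lambda:=\rho/(2a)>1$, define

$$\tilde y:=w+\lambda(y-w)\in L,\qquad \tilde z:=w+\lambda(z-w)\in L.$$

Then $\|\tilde y-y\|\le\rho/2$ and $\|\tilde y-\tilde z\|\le\eta$, so both vectors lie in $y_0+\rho B_Y$. They therefore have a common lower bound $\tilde w$ with $\|\tilde y-\tilde w\|<\rho/2$. The vector $w':=(1-1/\lambda)w+\tilde w/\lambda$ belongs to $L$, and

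$$y-w'=(\tilde y-\tilde w)/\lambda\in L,\qquad z-w'=(\tilde z-\tilde w)/\lambda\in L.$$

Since $\|y-w'\|<a$, this contradicts the definition of $a$.

By the Claim, $L$ has $(1+2c)$-meets on $U$, contrary to $y_0\notin M(L)$. $\square$

**Tools from Hilbert space geometry.** Projections onto nonempty closed convex sets $C\subseteq X$ are nonexpansive and satisfy

$$\|p-P_Cx\|^2\le\|p-x\|^2-d(x,C)^2,\qquad \forall x\in X,\ \forall p\in C. \tag{2.1}$$

The following is the pairwise case of the dimension-free Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [1]. We include the short argument.

**Lemma 2.2.** *Let $(C_i)_{i\in I}$ be closed convex subsets of $X$ such that $C_i\cap C_j$ meets $x+\varepsilon B_X$ for all $i,j\in I$. Then some $x'\in x+\varepsilon B_X$ satisfies $d(x',C_j)\le\varepsilon/\sqrt2$ for all $j$.*

*Proof.* If $x'=x$ does not work, choose $i$ with $d(x,C_i)>\varepsilon/\sqrt2$ and let $x':=P_{C_i}x$. For each $j$, apply (2.1) to a point $p\in C_i\cap C_j\cap(x+\varepsilon B_X)$. $\square$

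FACT 2.1. (Kirszbraun–Valentine; see [5, Chapter 1].) *A Lipschitz map from a subset of $Y$ into $X$ extends to $Y$ with the same Lipschitz constant.*

## 3. Hölder right inverses.

**Relative openness $\Rightarrow$ a Hölder right inverse near $M(T(K))$.** We begin with a local theorem. Its proof uses successive approximation, as in [13], with Lemma 2.2 taking the place of lower semicontinuity. Claim 1 adapts Robinson's convexity argument [14]. Smoothing a map by extending it from a net is a standard device; see [5, Chapter 2].

**Theorem 3.1.** *Let $L:=T(K)$, $y_0\in L$, $R>0$, and $0<\rho'<\rho$. Put*

$$U:=L\cap(y_0+\rho B_Y),\qquad V:=L\cap(y_0+\rho'B_Y).$$

*Suppose $U\subseteq T(RB_X\cap K)$ and $L$ has $\gamma$-meets on $U$. If*

$$0<\alpha<1\quad\text{and}\quad\gamma^\alpha<\sqrt2, \tag{3.1}$$

*then there is an $\alpha$-Hölder right inverse $s:V\to RB_X\cap K$. Its Hölder constant depends only on $\alpha,\gamma,R$ and $\rho-\rho'$.*

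*Proof.* For $z\in U$, the set $F(z):=\{x\in RB_X\cap K:Tx=z\}$ is nonempty, convex and weakly compact. Choose $b>\gamma$ with $b^\alpha<\sqrt2$, and define

$$\eta:=\tfrac12\big(b^{-\alpha}-2^{-1/2}\big)\in(0,\tfrac12),\qquad h:=\tfrac12(\rho-\rho'),$$

$$r_j:=\tfrac14\eta h\,b^{-j},\qquad \varepsilon_j:=Rb^{-\alpha j}\qquad(j\ge0).$$

For $x\in X$, $y\in V$ and $0\le r\le r_0$, put

$$e(x,y,r):=\sup\{d(x,F(z)):z\in L,\ \|z-y\|\le r\}.$$

All vectors $z$ occurring here lie in $U$. The function $e(\cdot,y,r)$ is convex and $1$-Lipschitz.

**Claim 1:** Let $y\in V$ and $w,z\in L\cap(y+r_jB_Y)$. If $w$ is a lower bound of $z$, then $F(w)\subseteq F(z)+\eta\varepsilon_jB_X$.

Assume $w\ne z$ and let $t:=\|z-w\|/h\le2r_j/h<1$. The vector $v:=w+(z-w)/t$ belongs to $L$, and $\|v-y_0\|\le\rho'+r_0+h\le\rho$. So we can pick $f\in F(v)$. For $x\in F(w)$, the point $(1-t)x+tf$ lies in $F(z)$. Its distance from $x$ is at most $2Rt\le\eta Rb^{-j}\le\eta\varepsilon_j$.

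**Claim 2:** If $y\in V$ and $e(x,y,r_j)\le\varepsilon_j$, then there is $x'$ with

$$\|x'-x\|\le\varepsilon_j,\qquad e(x',y,r_j/\gamma)\le(2^{-1/2}+\eta)\varepsilon_j.$$

Consider the closed convex sets $C_z:=F(z)+\eta\varepsilon_jB_X$, where $z\in L$ and $\|z-y\|\le r_j/\gamma$. Any two such vectors $z_1,z_2$ have a common lower bound $w$ with $\|w-y\|\le r_j$. By assumption, $F(w)$ meets $x+\varepsilon_jB_X$. By Claim 1, $F(w)\subseteq C_{z_1}\cap C_{z_2}$. Lemma 2.2 now proves Claim 2.

Fix an integer $N$ with $6/\sqrt N\le\eta(1-b^{\alpha-1})$, and set

$$\tau_j:=\frac{(\gamma^{-1}-b^{-1})r_j}{N+1},\qquad A_0:=0,\qquad A_{j+1}:=A_j+\frac{6\varepsilon_j}{\tau_j\sqrt N}.$$

Summing a geometric series gives

$$A_{j+1}\tau_j=\frac{6\varepsilon_j}{\sqrt N}\sum_{i=0}^jb^{(\alpha-1)(j-i)}\le\eta\varepsilon_j. \tag{3.2}$$

**Claim 3:** There are $A_j$-Lipschitz maps $s_j:V\to X$ such that, for all $y\in V$ and $j\ge0$,

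$$e(s_j(y),y,r_j)\le\varepsilon_j,\qquad \|s_{j+1}(y)-s_j(y)\|\le2\varepsilon_j.$$

Start with $s_0:=0$, and suppose $s_j$ has been constructed. For $y\in V$ and $0\le i\le N+1$, define the closed convex sets

$$G_i(y):=\{x\in X:e(x,y,r_{j+1}+i\tau_j)\le(2^{-1/2}+\eta)\varepsilon_j\}.$$

They decrease with $i$. Since $r_{j+1}+(N+1)\tau_j=r_j/\gamma$, Claim 2 shows that each of them meets $s_j(y)+\varepsilon_jB_X$. By the triangle inequality, whenever $y,y'\in V$ and $\|y-y'\|\le\tau_j$,

$$G_{i+1}(y)\subseteq G_i(y')\subseteq G_{i-1}(y)\qquad(1\le i\le N). \tag{3.3}$$

We average the projections onto these sets:

$$p(y):=\frac1N\sum_{i=1}^NP_{G_i(y)}s_j(y).$$

Then $p(y)\in G_1(y)$ and $\|p(y)-s_j(y)\|\le\varepsilon_j$.

Let $\|y-y'\|\le\tau_j$, and write $x:=s_j(y)$ and $d_i:=d(x,G_i(y))\le\varepsilon_j$. If $G$ is either $G_i(y)$ or $G_i(y')$, then (2.1) and (3.3) give

$$\|P_{G_{i+1}(y)}x-P_Gx\|^2\le d_{i+1}^2-d_{i-1}^2.$$

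The right sides, summed over $1\le i\le N$, total at most $2\varepsilon_j^2$. The Cauchy–Schwarz inequality therefore yields

$$\frac1N\sum_{i=1}^N\|P_{G_i(y)}x-P_{G_i(y')}x\|\le2\sqrt{2\varepsilon_j^2/N}\le\frac{3\varepsilon_j}{\sqrt N}.$$

Since projections are nonexpansive and $s_j$ is $A_j$-Lipschitz, we obtain

$$\|p(y)-p(y')\|\le A_j\|y-y'\|+\frac{3\varepsilon_j}{\sqrt N}\qquad\text{if }\|y-y'\|\le\tau_j. \tag{3.4}$$

If instead $\|y-y'\|\ge\tau_j$, divide the segment $[y,y']\subseteq V$ into at most $2\|y-y'\|/\tau_j$ pieces of length at most $\tau_j$. Adding (3.4) over the pieces gives $\|p(y)-p(y')\|\le A_{j+1}\|y-y'\|$.

Let $S$ be a maximal subset of $V$ whose distinct points are at least $\tau_j$ apart. We have just shown that $p|_S$ is $A_{j+1}$-Lipschitz. By Fact 2.1, it has an $A_{j+1}$-Lipschitz extension $s_{j+1}$ to $V$.

Given $y\in V$, pick $y'\in S$ with $\|y-y'\|\le\tau_j$. By (3.3), $s_{j+1}(y')=p(y')\in G_1(y')\subseteq G_0(y)$. Using (3.2), we conclude that

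$$e(s_{j+1}(y),y,r_{j+1})\le(2^{-1/2}+\eta)\varepsilon_j+A_{j+1}\tau_j\le(2^{-1/2}+2\eta)\varepsilon_j=\varepsilon_{j+1}$$

and

$$\|s_{j+1}(y)-s_j(y)\|\le A_{j+1}\tau_j+\|p(y')-s_j(y')\|+A_j\tau_j\le2\varepsilon_j.$$

This completes the induction.

By Claim 3, the maps $s_j$ converge uniformly to a map $s$, and

$$\|s(y)-s_j(y)\|\le\frac{2\varepsilon_j}{1-b^{-\alpha}}.$$

Since $d(s_j(y),F(y))\le\varepsilon_j$, we have $s(y)\in F(y)$. If $r_{j+1}<\|y-y'\|\le r_j$, then (3.2) gives

$$\|s(y)-s(y')\|\le A_jr_j+\frac{4\varepsilon_j}{1-b^{-\alpha}}\le\Big(\frac{\eta(N+1)}{\gamma^{-1}-b^{-1}}+\frac4{1-b^{-\alpha}}\Big)\varepsilon_j,$$

while $\varepsilon_j\le R(b/r_0)^\alpha\|y-y'\|^\alpha$. If $\|y-y'\|>r_0$, the bound $\|s(y)-s(y')\|\le2R$ suffices. $\square$

REMARK 3.1. Local right inverses can be patched. Suppose a relatively open set $O\subseteq T(K)$ is covered by relatively open subsets $O_i$ carrying Hölder right inverses $s_i$. As a metric space, $O$ has a locally finite, locally Lipschitz partition of unity $(\varphi_i)$ with $\operatorname{supp}\varphi_i\subseteq O_i$. Since $K$ is convex, $\sum_i\varphi_is_i$ is a right inverse on $O$. It is Hölder near every point of $O$.

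We now reach the main theorem.

**Theorem 3.2.** *Suppose (1.1) holds, and let $0<\delta'<\delta$. Then $L:=T(K)$ is closed, and:*

(i) *There is a positively homogeneous right inverse $s:L\to K$, with $\|s(y)\|\le\|y\|/\delta'$ for all $y\in L$, that is Hölder near every point of $M(L)$.*

(ii) *If $L$ has $\gamma$-meets on $L$ and $\alpha$ satisfies (3.1), then $s$ can be chosen so that, in addition,*

$$\|s(y)-s(z)\|\le C\max\{\|y\|,\|z\|\}^{1-\alpha}\|y-z\|^\alpha,\qquad\forall y,z\in L, \tag{3.5}$$

*where $C$ depends only on $\alpha,\gamma,\delta,\delta'$.*

*Proof.* Closedness is [4, Theorem 2.1].

(ii): Apply Theorem 3.1 with $y_0=0$, $R=1$, $\rho=\delta$ and $\rho'=\delta'$. This gives a right inverse $\sigma:L\cap\delta'B_Y\to B_X\cap K$ that is $\alpha$-Hölder, with constant $H$ say. Define $s(0):=0$ and

$$s(y):=\frac{\|y\|}{\delta'}\,\sigma\Big(\frac{\delta'y}{\|y\|}\Big)\qquad(y\ne0).$$

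This is a positively homogeneous right inverse with $\|s(y)\|\le\|y\|/\delta'$, which gives (3.5) when one of the two vectors is $0$. If $0<\|z\|\le\|y\|$, the vectors $y/\|y\|$ and $z/\|z\|$ are at most $2\|y-z\|/\|y\|$ apart. Hence

$$\|s(y)-s(z)\|\le\frac{\|y-z\|}{\delta'}+\frac{H\|y\|}{\delta'}\Big(\frac{2\delta'\|y-z\|}{\|y\|}\Big)^\alpha.$$

Since $\|y-z\|\le2\|y\|$, we obtain (3.5).

(i): If $0\in M(L)$, use Proposition 2.1(i) and part (ii). Otherwise, for each $y_0\in M(L)$, choose $\rho>0$ so small that $L$ has $\gamma$-meets on $L\cap(y_0+\rho B_Y)$ for some $\gamma$, and

$$R:=(\|y_0\|+\rho)/\delta\le(\|y_0\|-\rho)/\delta'.$$

By (1.1) and Theorem 3.1, there is a Hölder right inverse near $y_0$ whose value at $y$ has norm at most $\|y\|/\delta'$. Patch these maps as in Remark 3.1, which preserves the norm bound. On $L\setminus M(L)$, take the preimage in $K$ of least norm.

This defines a right inverse $\sigma$ on $L$. Since $M(L)$ is invariant under positive scalars, the map $s(y):=\|y\|\sigma(y/\|y\|)$, with $s(0):=0$, has all the required properties. $\square$

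**Corollary 3.1.** *Suppose $Y$ is $L^2(\mu)$ or $H^1(\Omega)$, and $T(K)$ is the cone of nonnegative functions. Let $0<\alpha<1$. Then $T$ is open relative to $K$ if and only if it has a positively homogeneous right inverse on $T(K)$ satisfying (3.5) for some $C$.*

*Proof.* For necessity, use Theorem 3.2(ii) with $\gamma=\sqrt2$, as Proposition 2.1(iii) allows. For sufficiency, put $z=0$ in (3.5). $\square$

**The set $M(L)$ cannot be enlarged.** Outside $M(L)$, relative openness guarantees no prescribed modulus of continuity.

**Theorem 3.3.** *Let $L\subseteq Y$ be a closed convex cone, and let $D$ be a nonempty separable subset of $L\setminus M(L)$. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)\to0$ as $t\downarrow0$. Let $X:=Y\times\ell^2$ and $T(y,x):=y$. Then there is a closed convex cone $K\subseteq X$ such that:*

(i) *$T(K)=L$, and $T$ is open relative to $K$.*

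(ii) *No right inverse $s$ on a neighbourhood of a point of $D$ satisfies $\|s(y)-s(z)\|\le C\omega(\|y-z\|)$ throughout that neighbourhood, for any constant $C$.*

*Proof.* Extend $m$ by $+\infty$ outside $L\times L$. Lower bounds can be added and scaled, so $m$ is sublinear on $Y\times Y$.

It is also lower semicontinuous. Indeed, suppose $(y_n,z_n)\to(y,z)$ and $m(y_n,z_n)\le a$. The minimizing lower bounds form a bounded sequence. Any weak cluster point $w$ is a common lower bound of $y,z$, and $\|y-w\|\le a$. Consequently, $m$ is the supremum of its continuous linear minorants.

Choose $(c_n)_{n\ge1}$ in $D$ so that every point of $D$ is the limit of a subsequence. By Lemma 2.1, there are $y_n,z_n\in L\cap(c_n+2^{-n}B_Y)$ with

$$\omega(\|y_n-z_n\|)\le8^{-n},\qquad m(y_n,z_n)\ge2^{-n-1}.$$

Pick $u_n,v_n\in Y$ such that

$$\langle u_n,y\rangle-\langle v_n,z\rangle\le m(y,z)\quad\forall y,z,\qquad \langle u_n,y_n\rangle-\langle v_n,z_n\rangle\ge2^{-n-2}.$$

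For $y\in L$, we have $m(y,y)=m(0,y)=0$ and $m(y,0)\le\|y\|$. Therefore

$$\langle u_n,y\rangle^+\le\min\{\langle v_n,y\rangle,\|y\|\},\qquad\forall y\in L. \tag{3.6}$$

Define the closed convex cone

$$K:=\{(y,x)\in L\times\ell^2:\langle u_n,y\rangle\le2^nx_n\le\langle v_n,y\rangle\text{ for all }n\}.$$

(i): Given $y\in L$, let $x_n:=2^{-n}\langle u_n,y\rangle^+$. By (3.6), $(y,x)\in K$ and $\|x\|\le\|y\|$.

(ii): A neighbourhood of a point of $D$ contains both $y_n$ and $z_n$ for infinitely many $n$. For such $n$, comparing the $n$th coordinates in $\ell^2$ gives

$$\|s(y_n)-s(z_n)\|\ge2^{-n}\big(\langle u_n,y_n\rangle-\langle v_n,z_n\rangle\big)\ge4^{-n-1}.$$

This exceeds $C8^{-n}$ when $n$ is large. $\square$

**Corollary 3.2.** *For a closed convex cone $L\subseteq Y$ and a point $y_0\in L$, the following are equivalent:*

(i) *$y_0\in M(L)$.*

(ii) *Whenever $X$ is a Hilbert space, $T(K)=L$, and $T$ is open relative to $K$, there is a Hölder right inverse on a neighbourhood of $y_0$.*

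*Likewise, $L$ has the meet property if and only if every such $T$ has a right inverse on $L$ that is Hölder on bounded sets.*

*Proof.* Combine Theorem 3.2 with Theorem 3.3, taking $D=\{y_0\}$, $\omega(0)=0$, and $\omega(t)=1/\log(2+1/t)$ for $t>0$. For the last assertion, take $y_0=0$. $\square$

**Relative openness and the meet property $\not\Rightarrow$ a Lipschitz right inverse.**

EXAMPLE 3.1. There are separable Hilbert spaces $X$ and $Y=L^2(\mu)$, an operator $T$, and a closed convex cone $K$ with the following properties. The image $T(K)$ is the cone of nonnegative functions, (1.1) holds with $\delta=1/3$, and there is no Lipschitz right inverse on any nonempty relatively open subset of $T(K)$.

*Proof.* Fix $n\ge1$. Give $\Omega_n:=[e^{-n},1]\times[0,1]^{\mathbf N}$ the product Lebesgue measure, write its points as $(t,\xi_1,\xi_2,\dots)$, and let $Y_n:=L^2(\Omega_n)$. Let $\chi_j$ be the characteristic function of $\{\xi_j\le t\}$. Put $v_j:=1-2\chi_j/t\in Y_n$ and

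$$K_n:=\{(y,x)\in Y_n\times\ell^2:y\ge0,\ x_j\ge\langle v_j,y\rangle\text{ for all }j\}.$$

**Claim:** $\sum_j(\langle v_j,y\rangle^+)^2\le8\|y\|^2$ whenever $y\ge0$.

Let $(a_j)$ be nonnegative, nonzero and finitely supported. Put

$$A:=\sum_ja_j,\qquad Q:=\sum_ja_j^2,\qquad Z:=\sum_ja_j\chi_j.$$

The function $g:=\sum_ja_jv_j=A-2Z/t$ is at most $A$, and it is positive only where $Z<tA/2$.

For fixed $t$, the $\chi_j$ are independent with mean $t$. We use the usual lower tail estimate for nonnegative variables (compare [11]). Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $\mathbf E e^{-\lambda Z}\le\exp(-\lambda tA+\lambda^2tQ/2)$ for $\lambda>0$. Markov's inequality with $\lambda=A/(2Q)$ gives

$$\mathbf P(Z<tA/2)\le e^{-tA^2/(8Q)}.$$

Integration in $t$ yields $\|g^+\|^2\le A^2\int_0^\infty e^{-tA^2/(8Q)}\,dt=8Q$.

Now take $a_j:=\langle v_j,y\rangle^+$ for $j\le J$, and $a_j:=0$ otherwise. Unless all the $a_j$ vanish,

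$$Q=\langle g,y\rangle\le\|g^+\|\,\|y\|\le\sqrt{8Q}\,\|y\|.$$

Letting $J\to\infty$ proves the Claim.

Form the Hilbert sums $Y:=\bigoplus_nY_n$ and $X:=\bigoplus_n(Y_n\times\ell^2)$, so that $Y$ is the $L^2$ space of the disjoint union of the $\Omega_n$. Let $T:X\to Y$ be the natural projection. Let $K$ consist of the vectors whose $n$th component lies in $K_n$ for every $n$. By the Claim, each nonnegative $y\in Y$ has a preimage in $K$ of norm at most $3\|y\|$. This identifies $T(K)$ and gives (1.1).

Let $s$ be a right inverse on a nonempty relatively open set $U$. Choose $\bar y\in U$ with finitely many nonzero components, and let $n$ be so large that its $n$th component vanishes. In $Y_n$, put $y:=1/t$ and $z_j:=(1-\chi_j)/t$. Then

$$\|y-z_j\|^2=\int_{e^{-n}}^1\frac{dt}t=n,\qquad \langle v_j,z_j\rangle=\int_{e^{-n}}^1\frac{1-t}t\,dt\ge n-1.$$

Since $0\le z_j\le y$, there is $\theta>0$ such that $U$ contains $\bar y+\theta y$ and all the vectors $\bar y+\theta z_j$.

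Consider the $j$th coordinate in the $n$th copy of $\ell^2$. For $s(\bar y+\theta z_j)$, it is at least $\theta(n-1)$. For the fixed vector $s(\bar y+\theta y)$, it tends to $0$ as $j\to\infty$. Any Lipschitz constant of $s$ is therefore at least $(n-1)/\sqrt n$. As $n$ can be arbitrarily large, $s$ is not Lipschitz. $\square$

REMARK 3.2. By Example 3.1, the range (3.1) cannot be enlarged for the class of cones with $\sqrt2$-meets. Individual cones may allow better exponents. We do not know whether (3.1) is optimal when $\gamma>\sqrt2$.

## 4. Closed images, strong CHIP and bounded linear regularity.

Although closedness of $T(K)$ does not imply (1.1), it suffices on a dense open part of $M(T(K))$. The category argument below is the one used for [4, Theorem 4.2].

**Theorem 4.1.** *Suppose $L:=T(K)$ is closed. Then there is a right inverse on $L$ that is Hölder near every point of a dense open subset of $M(L)$.*

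*Proof.* The weakly compact sets $T(nB_X\cap K)$, $n\ge1$, are closed and cover the complete metric space $L$. By Baire's theorem, the union $O$ of their interiors relative to $L$ is dense in $L$. Since $M(L)$ is open in $L$, the set $O\cap M(L)$ is open and dense in $M(L)$. Theorem 3.1 applies at each of its points. Patch the resulting maps as in Remark 3.1, and choose arbitrary preimages elsewhere. $\square$

Let $C_1,C_2$ be closed convex cones in $X$. The pair is *boundedly linearly regular* if, on each bounded set, $d(\cdot,C_1\cap C_2)$ is at most a constant multiple of $\max_id(\cdot,C_i)$. It has *strong CHIP* if, at each point of $C_1\cap C_2$, the normal cone of the intersection is the sum of the two normal cones.

FACT 4.1. [4, Theorem 3.1] *The pair $\{C_1,C_2\}$ is boundedly linearly regular exactly when $(x_1,x_2)\mapsto x_1+x_2$ is open relative to $C_1^\ominus\times C_2^\ominus$. It has strong CHIP exactly when $C_1^\ominus+C_2^\ominus$ is closed.*

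The openness condition here is Jameson's property (G) for the polar cones [4, Proposition 2.1]. It asks only for bounded decompositions. Under the meet property, these can be chosen Hölder continuous.

**Corollary 4.1.** *Suppose $L:=(C_1\cap C_2)^\ominus$ has the meet property. Call maps $s_i:L\to C_i^\ominus$, $i=1,2$, a decomposition if $s_1(y)+s_2(y)=y$ on $L$.*

(i) *The pair $\{C_1,C_2\}$ is boundedly linearly regular if and only if there is a positively homogeneous decomposition that is Hölder on bounded sets.*

(ii) *It has strong CHIP if and only if there is a decomposition that is Hölder near every point of a dense open subset of $L$.*

*Proof.* The closure of $C_1^\ominus+C_2^\ominus$ is $L$. The forward implications thus follow from Fact 4.1 and Theorems 3.2 and 4.1. Conversely, any decomposition shows that $C_1^\ominus+C_2^\ominus=L$ is closed. One as in (i) is bounded on $B_X\cap L$, which gives relative openness of the sum operator. $\square$

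## 5. Banach spaces: bounded fibres and continuous right inverses.

From now on,

$$\boxed{X\text{ and }Y\text{ are arbitrary real Banach spaces,}}$$

while $T$ and $K$ are as before.

The first theorem contains both the classical open mapping theorem ($K=X$, $N=\ker T$) and [4, Theorem 4.2] ($N=\{0\}$, singleton fibres). Its proof uses the classical theorem, together with a renorming of the span of a cone in the tradition of Klee [10] and Andô [2].

**Theorem 5.1.** *Suppose $L:=T(K)$ is closed. Let $N\subseteq K\cap\ker T$ be a closed subspace such that*

$$\sup\{d(x,N):x\in K,\ Tx=y\}<\infty,\qquad\forall y\in L.$$

*Then there is $\kappa>0$ such that $d(x,N)\le\kappa\|Tx\|$ for all $x\in K$. In particular, $T$ is open relative to $K$.*

*Proof.* Since $K+N=K$, the estimate implies relative openness, and the image of $K$ in $X/N$ is closed. Passing to the quotient, we may assume $N=\{0\}$. Then $\Delta(y):=\operatorname{diam}(K\cap T^{-1}y)$ is finite and positively homogeneous on $L$.

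**Claim 1:** There is $c>0$ with $\Delta(y)\le c\|y\|$ on $L$.

Adding a fixed preimage of $z\in L$ shows that $\Delta(y)\le\Delta(y+z)$. If the Claim fails, choose $y_n\in L$ with $\|y_n\|\le2^{-n}$ and $\Delta(y_n)\ge n$. Since $L$ is closed, it contains $y:=\sum_ny_n$ and every $y-y_n$. Hence $\Delta(y)\ge n$ for all $n$, a contradiction.

**Claim 2:** There is $c'>0$ such that every $y\in L$ equals $Tk-Tk'$ for some $k,k'\in K$ with $\|k\|+\|k'\|\le c'\|y\|$.

For a closed convex cone $C$ in a Banach space, give $C-C$ the norm

$$\|v\|_C:=\inf\{\|a\|+\|a'\|:a,a'\in C,\ v=a-a'\}\ge\|v\|.$$

This norm is complete. Indeed, the terms of an absolutely convergent series can be written as $a_n-a_n'$, with $a_n,a_n'\in C$ and $\sum_n(\|a_n\|+\|a_n'\|)<\infty$. The tails of $\sum a_n$ and $\sum a_n'$ lie in $C$ and tend to $0$, so the series converges in $\|\cdot\|_C$.

With these norms, $T:K-K\to L-L$ is a continuous surjection of Banach spaces, hence open. Since $\|y\|_L=\|y\|$ on $L$, Claim 2 follows.

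Given $x\in K$, apply Claim 2 to $y=Tx$. Both $x+k'$ and $k$ lie in $K$ and have image $Tk$. By Claim 1,

$$\|x\|\le\|k\|+\|k'\|+c\|Tk\|\le(1+c\|T\|)\,c'\,\|Tx\|.\qquad\square$$

In finite dimensions, the fibres are bounded exactly when $K\cap\ker T=\{0\}$. In Hilbert space, this weaker condition is not enough.

EXAMPLE 5.1. There is a closed convex cone $K\subseteq\mathbf R^3\times\ell^2$ such that, for $T(y,x):=y$, the image $T(K)$ is closed and $K\cap\ker T=\{0\}$, but $T$ is not open relative to $K$.

*Proof.* Let $L$ be the cone generated by the disc $D:=\{y:y_1^2+y_2^2\le1,\ y_3=1\}$. Choose $u_n\in\mathbf R^3$ so that the caps $\{y\in D:\langle u_n,y\rangle>0\}$ are pairwise disjoint and $\max_D\langle u_n,\cdot\rangle=n$. Put

$$K:=\{(y,x)\in L\times\ell^2:\langle u_n,y\rangle\le x_n\le ny_3\text{ for all }n\}.$$

Clearly $K\cap\ker T=\{0\}$. For $y\in L$, the sequence $x:=(\langle u_n,y\rangle^+)_n$ has at most one nonzero term, and $(y,x)\in K$. So $T(K)=L$. If $y$ maximizes $\langle u_n,\cdot\rangle$ over the bounded set $D$, then every preimage of $y$ in $K$ has norm at least $n$. Hence (1.1) fails. $\square$

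Our last theorem determines the closed image cones to which the continuous right inverses of [3] and [6] extend. Condition (i) resembles approximation from "way below" in domain theory. It holds trivially when $L=Y$.

**Theorem 5.2.** *For a closed convex cone $L\subseteq Y$, the following are equivalent:*

(i) *For all $y\in L$ and $\varepsilon>0$, some $w$ with $\|y-w\|\le\varepsilon$ is a lower bound of every vector in a neighbourhood of $y$ in $L$.*

(ii) *Whenever $X$ is a Banach space, $T(K)=L$, and $T$ is open relative to $K$, there is a continuous right inverse $s:L\to K$.*

*In this case, one can arrange $\|s(y)\|\le3\|y\|/\delta$, with $\delta$ as in (1.1).*

*Proof.* "(i)$\Rightarrow$(ii)": Cover $L\setminus\{0\}$ by relatively open subsets $U_i$, each having a common lower bound $w_i$ with $\|z-w_i\|\le\|z\|/2$ for all $z\in U_i$. Choose $k_i\in K$ with $Tk_i=w_i$ and $\|k_i\|\le\|w_i\|/\delta$. Using a locally finite partition of unity $(\varphi_i)$ subordinate to $(U_i)$, define

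$$g(z):=\sum_i\varphi_i(z)k_i\quad(z\ne0),\qquad g(0):=0,\qquad h(z):=z-Tg(z).$$

Then $g:L\to K$ and $h:L\to L$ satisfy $\|g(z)\|\le3\|z\|/(2\delta)$ and $\|h(z)\|\le\|z\|/2$, and both are continuous. The series $s:=\sum_{n\ge0}g\circ h^n$, where $h^n$ is the $n$th iterate, converges uniformly on bounded sets. Its sum is continuous, takes values in $K$, and obeys the stated bound. Finally,

$$Ts(z)=\sum_{n\ge0}\big(h^n(z)-h^{n+1}(z)\big)=z.$$

"(ii)$\Rightarrow$(i)": Let $S$ be the set of unit vectors in $L$. Let $K$ be the positive cone of $X:=\ell^1(S)$, and put $Tx:=\sum_{v\in S}x_vv$. Then $T(K)=L$ and (1.1) holds with $\delta=1$. So there is a continuous right inverse $s$.

Given $y$ and $\varepsilon$, choose a finitely supported $a\in K$ with $\|s(y)-a\|\le\varepsilon$ and $a_v<s(y)_v$ on the support of $a$. By continuity, $s(z)-a\in K$ for all $z\in L$ near $y$. Thus $w:=Ta$ is as required. $\square$

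REMARK 5.1. Condition (i) holds for the positive cone of $C[0,1]$, with $w=(y-\varepsilon)^+$. It fails for the positive cone of $L^2[0,1]$. There, a lower bound of a whole neighbourhood must vanish on every set of sufficiently small measure, and so equals $0$. Consequently, Theorem 3.2 and Corollary 3.1 become false if $X$ is allowed to be an arbitrary Banach space.

## REFERENCES

[1] K. Adiprasito, I. Bárány, N.H. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 64:233–258, 2020.

[2] T. Andô. On fundamental properties of a Banach space with a cone. *Pacific Journal of Mathematics*, 12:1163–1169, 1962.

[3] R.G. Bartle and L.M. Graves. Mappings between function spaces. *Transactions of the American Mathematical Society*, 72:400–413, 1952.

[4] H.H. Bauschke and J.M. Borwein. Conical open mapping theorems and regularity. *Proceedings of the Centre for Mathematics and its Applications, Australian National University*, 36:1–10, 1999.

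[5] Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis, Volume 1*. American Mathematical Society, Providence, RI, 2000.

[6] M. de Jeu and M. Messerschmidt. A strong open mapping theorem for surjections from cones onto Banach spaces. *Advances in Mathematics*, 259:43–66, 2014. arXiv:1302.2822.

[7] A.L. Dontchev. A local selection theorem for metrically regular mappings. *Journal of Convex Analysis*, 11:81–94, 2004.

[8] E. Ernst. Continuity of convex functions at the boundary of their domains: an infinite dimensional Gale-Klee-Rockafellar theorem. *Proceedings of the American Mathematical Society*, 145:4473–4483, 2017.

[9] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[10] V.L. Klee. Boundedness and continuity of linear functionals. *Duke Mathematical Journal*, 22:263–269, 1955.

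[11] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), Article 15, 2003.

[12] M. Messerschmidt. A pointwise Lipschitz selection theorem. *Set-Valued and Variational Analysis*, 27:223–240, 2019. arXiv:1611.08435.

[13] E. Michael. Continuous selections. I. *Annals of Mathematics*, 63:361–382, 1956.

[14] S.M. Robinson. Regularity and stability for convex multivalued functions. *Mathematics of Operations Research*, 1:130–143, 1976.
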